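# Sharp Network Conditions for Decentralized Locally Private Quantile Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a peer-to-peer network can estimate a weighted mixture quantile under local differential privacy as accurately as a server-coordinated system. Let there be $K$ nodes, $T$ communication rounds and $N$ records. The best available theorem requires a uniform spectral gap and $K=o(T^c)$ for some $c<1$. With the same one-bit randomizer and scalar gossip, we obtain a linear expansion, a functional central limit theorem and confidence intervals at every node when $\log K=o(T)$. The result extends to directed, time-varying and slowly mixing networks. We then prove a necessary and sufficient condition for arbitrary connected graphs: the oracle normal limit is attainable if and only if all but an $o(N^{-1/4})$ fraction of the nodes lie within distance $o(T)$ of one another. Necessity holds for every one-pass locally private protocol. In particular, $\log K=o(T)$ is sharp on bounded-degree expanders, where even the root-$N$ rate is lost once $\log K$ exceeds a constant multiple of $T$.

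## 1 Introduction

A quantile can be learned from threshold comparisons alone, which makes it a natural target for streaming and private data collection (Robbins & Monro, 1951; Warner, 1965). A comparison is most useful when its threshold is close to the unknown quantile. Accurate estimation therefore depends on feeding earlier answers back into later questions.

In decentralized learning this feedback travels along the edges of a graph. For smooth non-private losses and step sizes of order $m^{-\alpha}$, $\alpha\in(1/2,1)$, Gu & Chen (2024) prove asymptotic normality of averaged decentralized SGD when $K=o(T^{2\alpha-1})$. They also admit more nodes through a one-step correction. Bonnerjee et al. (2025) give Berry–Esseen bounds for the average under the same growth condition, and Li et al. (2026) study individual iterates under homogeneous objectives.

Under local differential privacy (LDP), Liu et al. (2023) treat a single stream and Cai et al. (2026) treat heterogeneous clients with a server. The closest work, and our starting point, is Anonymous (2027), which combines randomized response with blockwise gossip. For blocks of length $E_m\asymp m^\beta$, its main theorem gives a linear expansion with negligible remainder when the mixing matrix is fixed and symmetric, its spectral gap is bounded away from zero, and
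$$\beta<2\alpha-1,\qquad K=o(T^{2\alpha-1-\beta}).\tag{1}$$
The limiting variance contains the factor $(1-\beta^2)^{-1}$. That paper leaves slowly mixing, directed and time-varying networks open, and it gives no necessary condition.

The difficulty is that a record is privatized on arrival and cannot be queried again. Without privacy, an analyst who pools the records at the end needs no earlier communication. With privacy, almost every record must be queried by a node that already knows the target accurately, although the target depends on distant nodes. We show that the critical scale is $N^{-1/4}$ and turn this into an exact condition on the graph.

We prove three results.

- **Exponentially many nodes.** A scalar gossip protocol has the oracle linear expansion at every node if $\ell\log N=o(T)$, where $\ell$ rounds suffice to halve disagreement. Under a uniform gap, this replaces (1) by $\log K=o(T)$, allows every $\beta\ge0$, and removes the factor $(1-\beta^2)^{-1}$.
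- **An exact characterization.** On any connected graph, the oracle limit is attainable if and only if one can disregard $o(KN^{-1/4})$ nodes so that the others are within distance $o(T)$ of one another.
- **Loss of the rate.** If a fraction $\omega\gg N^{-1/4}$ of the nodes is farther than $T$ from half of the network, an error of order $\log(\omega N^{1/4})/\sqrt N$ is unavoidable.

Several tools have earlier origins. A pilot stage followed by a refined private stage appears in Steinberger (2023). Liu & Hu (2026) use localization, density estimation and a one-step correction for private quantiles with a server. Increasing the number of consensus rounds across iterations follows Chen & Ozdaglar (2012). Aamand et al. (2025) move a quantile with dummy users to prove non-adaptive lower bounds; distant nodes play that role here. Multiresolution LDP lower bounds appear in Liu et al. (2026). We also use the concentration function of Gromov & Milman (1983) and the ball-growing argument of Awerbuch & Peleg (1990).

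Section 2 describes the model and the protocol. Section 3 states the results, Section 4 applies them to specific networks, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2 Methodology

**Notation and definitions.** For a row vector $y\in\mathbb R^K$, let $\bar y=K^{-1}\sum_ky_k$ and $\|y\|_K^2=K^{-1}\sum_ky_k^2$. Scalars are identified with constant vectors. Let $J=K^{-1}\mathbf 1\mathbf 1^\top$ and $a^+=\max(a,0)$. Limits are taken as $T\to\infty$, and all quantities may depend on $T$ unless they are called constants. The constants $c,C>0$ may change from line to line.

**Definition 1 (LDP).** A Markov kernel $R$, called a channel, is $\varepsilon$-LDP if $R(B\mid x)\le e^\varepsilon R(B\mid x')$ for all inputs $x,x'$ and events $B$.

**Problem formulation.** We use the model of Anonymous (2027). Node $k$ receives i.i.d. records $X_{k,t}\sim\mathcal P_k$, independently of the other nodes. Put $F_k(q)=\mathbb P(X_{k,1}<q)$. Given weights $p_k$ summing to one and levels $\tau_k\in(0,1)$, define
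$$\tau=\sum_kp_k\tau_k,\qquad G(q)=\tau-\sum_kp_kF_k(q).$$
The target $Q^\star$ is the root of $G$ in a known compact interval, which we rescale to $\Theta=[-1,1]$. For a set $B$ of nodes, write $p_B=\sum_{k\in B}p_k$.

Block $m\le T$ brings $E_m$ records to each node and is followed by one round of communication. Let $n=\sum_{m\le T}E_m$ and $N=Kn$.

**Definition 2 (Protocols).** A protocol may use public and private seeds that are independent of the data. Node $k$ accesses each record once, on arrival, through an $\varepsilon_k$-LDP channel $R_{k,t}$ with a standard Borel output space. A discarded record corresponds to a constant channel. The node chooses each channel from its seeds, its earlier outputs and the messages it has received. In each round it sends its neighbors arbitrary functions of this information. A *pooled estimator* is any function of all seeds and outputs.

Pooled estimators are thus allowed a free network-wide reduction at the end, like the spatial–temporal average of Anonymous (2027).

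**One-bit LDP score.** With independent $U_{k,t}\sim\mathrm{Bernoulli}(r_k)$ and $V_{k,t}\sim\mathrm{Bernoulli}(1/2)$, a query at $q$ gives the released bit and score
$$Y_{k,t}(q)=U_{k,t}\mathbf 1\{X_{k,t}<q\}+(1-U_{k,t})V_{k,t},\qquad g_{k,t}(q)=\tau_k-\frac{Y_{k,t}(q)-(1-r_k)/2}{r_k}.$$
This channel is $\varepsilon_k$-LDP with $e^{\varepsilon_k}=(1+r_k)/(1-r_k)$. The score is bounded by $1/r_k$. It has mean $\tau_k-F_k(q)$ and variance $\sigma_k^2(q)=[r_k^{-2}-\{2F_k(q)-1\}^2]/4$.

Let $\zeta_{k,t}(q)=g_{k,t}(q)-\tau_k+F_k(q)$, and let $f^\star$ be the mixture density at $Q^\star$. The *oracle score* and *oracle variance* are
$$\Xi_T=\frac1n\sum_{t=1}^n\sum_{k=1}^Kp_k\zeta_{k,t}(Q^\star),\qquad v_T^2=\operatorname{Var}(\Xi_T/f^\star)=\frac{\sum_kp_k^2\sigma_k^2(Q^\star)}{n(f^\star)^2}.$$
This is the variance that Cai et al. (2026) obtain with a server and constant block lengths. The variance in Anonymous (2027) is $v_T^2/(1-\beta^2)$.

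**Decentralized implementation.** In round $m$, gossip replaces $y$ by $yW_m$, where $W_m$ is supported on the available links. The integer $\ell$ is specified in Assumption 3. We use two subroutines, whose calls occupy consecutive disjoint runs of blocks.

- $\mathrm{Ask}(z)$, for $z\in\Theta^K$. Node $k$ queries its next $n_0=\lceil nN^{-1/10}\rceil$ records at $z_k$ and returns $Kp_k$ times their mean score.
- $\mathrm{Mix}(y,\epsilon)$. The nodes gossip $y$ for $\ell\lceil\log_2(1/\epsilon)\rceil$ rounds.

Records that arrive during a call and are not queried are discarded.

**Algorithm 1 (Gossip interpolation with a one-step correction).** Let $M=\lceil\sqrt{\log N}\rceil$, $h_1=M^{-1/2}$ and $h_{j+1}=\max(h_j^{3/2},N^{-1/5})$. Let $j_*$ be the first index with $h_j=N^{-1/5}$.

1. For $i=1,\dots,M$, compute $y^{(i)}=\mathrm{Mix}(\mathrm{Ask}(-1+2i/M),M^{-2})$. Set $x_k=-1+(2/M)\#\{i:y^{(i)}_k>0\}$.
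2. For $h=h_1,\dots,h_{j_*}$ in turn, let $z$ be the coordinatewise projection of $\mathrm{Mix}(x,h^2)$ onto $[-1+h,1-h]$. Compute
$$a=\mathrm{Mix}(\mathrm{Ask}(z-h),h^2),\qquad b=-\mathrm{Mix}(\mathrm{Ask}(z+h),h^2),$$
and update $x_k=z_k-h+2h\,a_k^+/(a_k^++b_k^++h^2)$.
3. Set $\tilde q=\mathrm{Mix}(x,N^{-2})$ and $\tilde f=\mathrm{Mix}((a+b)/(2h_{j_*}),N^{-2})$.
4. Reserve the last blocks for Step 5. Let $I$ index the $n_1$ records per node that remain before those blocks. For $t\in I$, node $k$ forms
$$Z_{k,t}=\tilde q_k+Kp_k\,g_{k,t}(\tilde q_k)/\tilde f_k,$$
with the convention $1/0=0$. It keeps their running mean $Z_k$ and empirical variance $\Sigma_k$.
5. Output $\widehat Q=\mathrm{Mix}(Z,N^{-2})$ and $\widehat\Sigma=\mathrm{Mix}(\Sigma,N^{-2})$.

Each message is one scalar, and each node stores a bounded number of scalars. Every record releases at most one bit, at a threshold determined by earlier releases. The transcript is therefore $\varepsilon_k$-private for each record of node $k$.

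**Averaging schemes.** The spatial–temporal estimator is $\widehat Q^{\rm st}_T=(Kn_1)^{-1}\sum_k\sum_{t\in I}Z_{k,t}$. Node $k$ holds the node-wise estimator $\widehat Q_k$ at the end of round $T$, with no further aggregation.

## 3 Theoretical results

**Assumption 1 (Densities).** There are positive constants $f_-,f_+,L_f$ such that each $F_k$ has an $L_f$-Lipschitz density $f_k\le f_+$ on $\Theta$, and $\sum_kp_kf_k\ge f_-$ on $\Theta$. Also $Q^\star\in\Theta$. An array $(\mathcal P_1,\dots,\mathcal P_K)_{T\ge1}$ with these properties is called *regular*.

**Assumption 2 (Privacy and weights).** There are positive constants with $r_-\le r_k\le1$, $b_1\le Kp_k\le b_2$ and $K\sum_kp_k^2\sigma_k^2(Q^\star)\ge s_-$.

**Assumption 3 (Mixing).** The matrices $W_m$ are deterministic, nonnegative and doubly stochastic. For a known integer $\ell=\ell_T\ge1$, we have $\|W_{m+1}\cdots W_{m+\ell}-J\|_2\le1/2$ for every $m$.

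**Assumption 4 (Blocks).** The positive integers $E_m$ satisfy $E_m\sim c_E(m+1)^\beta$ for constants $c_E>0$ and $\beta\ge0$.

Assumptions 1 and 2 are those of Anonymous (2027), and they imply $v_T\asymp N^{-1/2}$. Assumptions 3 and 4 are weaker than their counterparts there. For a fixed $W$ with $\|W-J\|_2\le\rho<1$, one can take $\ell=\lceil1/(1-\rho)\rceil$, and $\rho$ may tend to one.

**Theorem 1 (Linear expansion).** *Under Assumptions 1–4, suppose that $\ell\log N=o(T)$. Then Algorithm 1 ends within $T$ rounds for all large $T$, and*
$$\sqrt N\,(\widehat Q_T^{\rm st}-Q^\star)=\frac{\sqrt N\,\Xi_T}{f^\star}+\mathcal O_p\Big(\sqrt{\frac{\ell\log N}{T}}+N^{-1/21}\Big).$$
*Moreover, $\max_k|\widehat Q_k-\widehat Q^{\rm st}_T|=\mathcal O_p(N^{-3/2})$.*

Since $\log n=O(\log T)$, the growth condition under a uniform gap is exactly $\log K=o(T)$.

**Corollary 1 (Inference).** *Under the conditions of Theorem 1:*

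*(i) $(\widehat Q^{\rm st}_T-Q^\star)/v_T\xrightarrow{d}N(0,1)$, and the same holds for $\widehat Q_k$ along any sequence of nodes.*

*(ii) The $K$ intervals $[\widehat Q_k\pm\Phi^{-1}(1-\varphi/2)(\widehat\Sigma_k/N)^{1/2}]$ all contain $Q^\star$ with probability tending to $1-\varphi$. Here $\Phi$ is the standard normal distribution function.*

*(iii) Relabel $I$ as $\{1,\dots,n_1\}$ and put $Q_T(s)=(Kn_1v_T)^{-1}\sum_{t\le sn_1}\sum_k(Z_{k,t}-Q^\star)$. Then $Q_T$ converges weakly in $\ell^\infty[0,1]$ to a standard Brownian motion $B$, and*
$$\frac{Q_T(1)}{[\int_0^1\{Q_T(s)-sQ_T(1)\}^2ds]^{1/2}}\xrightarrow{d}\frac{B(1)}{[\int_0^1\{B(s)-sB(1)\}^2ds]^{1/2}}.$$

**Remark (The estimator has to change).** A finer analysis of the averaged recursion of Anonymous (2027) could not give Theorem 1. Take $E_m\equiv1$, $W=J$, equal weights and initial value $1$. Let all nodes have the same uniform law, with $Q^\star=0$ and a density $f_0$ such that $f_0\gamma_m\le1/2$ for all step sizes $\gamma_m$. Each map $x\mapsto x+\gamma_mG(x)$ is nondecreasing, is 1-Lipschitz and fixes $0$. The noise-free iterates are therefore nonnegative, and the first is at least $1/2$. The actual iterates differ from them by at most $CK^{-1}\sum_m\gamma_m^2\le C/K$ in mean square. Their average is thus at least $1/(2T)-\mathcal O_p(K^{-1/2})$, which rules out root-$N$ consistency when $K/T^2\to\infty$.

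We next ask what is possible for any protocol.

**Assumption 5 (Fixed graph and finite privacy budgets).** For each $T$, communication uses one known, connected, undirected graph, with graph distance $d$. The level $\tau\in(0,1)$ is a constant, and $r_k\le r_+$ for a constant $r_+<1$.

Under this assumption the variance bound in Assumption 2 holds for every array.

**Theorem 2 (Necessary and sufficient condition).** *Under Assumptions 2, 4 and 5, the following are equivalent.*

*(a) Some protocol that uses only the one-bit score has a pooled estimator with $\widehat Q-Q^\star=\Xi_T/f^\star+o_p(N^{-1/2})$ for every regular array.*

*(b) Some protocol has a pooled estimator with $(\widehat Q-Q^\star)/v_T\xrightarrow{d}N(0,1)$ for every regular array.*

*(c) There are sets $\mathcal C\subseteq[K]$ such that*
$$1-\frac{|\mathcal C|}{K}=o(N^{-1/4})\qquad\text{and}\qquad\max_{j,k\in\mathcal C}d(j,k)=o(T).\tag{2}$$

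The arrays used to prove necessity have nearly constant densities on $\Theta$, with an arbitrarily small Lipschitz constant.

Define the concentration function of the graph by
$$\omega(s)=K^{-1}\max\{|S|:\ d(A,S)>s\text{ for some }A\text{ with }|A|\ge K/2\},$$
where $S=\emptyset$ is allowed.

**Theorem 3 (Loss of the root-$N$ rate).** *Under Assumptions 2, 4 and 5, suppose that $\omega(T)N^{1/4}\to\infty$. There is a constant $c>0$ such that, for every protocol and pooled estimator, some regular array satisfies*
$$\liminf_{T\to\infty}\mathbb P\Big(|\widehat Q-Q^\star|\ge\frac{c\log\{\omega(T)N^{1/4}\}}{\sqrt N}\Big)\ge\frac14.$$

**Corollary 2 (Bounded degree).** *Under Assumptions 2, 4 and 5, let all degrees be at most a constant $d_0\ge2$.*

*(i) If the graph supports Assumption 3 with $\ell=O(1)$, then statement (b) holds if and only if $\log K=o(T)$. In that case Algorithm 1 attains the limit at every node.*

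*(ii) If $K\ge d_0^{5(T+1)}$, the conclusion of Theorem 3 holds with error $c\log N/\sqrt N$.*

## 4 Examples

The table gives growth conditions for three families of graphs. On the $p$-dimensional torus, the lazy walk has $\ell\asymp K^{2/p}$, and every set containing half of the nodes has diameter of order $K^{1/p}$.

| Network | Anonymous (2027) | Algorithm 1 | Necessary and sufficient |
|---|---|---|---|
| Bounded-degree expander | $K=o(T^{2\alpha-1-\beta})$ | $\log K=o(T)$ | $\log K=o(T)$ |
| Torus of dimension $p$ (cycle if $p=1$) | bounded $K$ | $K^{2/p}\log N=o(T)$ | $K=o(T^p)$ |
| Complete graph | $K=o(T^{2\alpha-1-\beta})$ | $\log K=o(T)$ | no restriction |

Condition (2) is not a condition on the diameter. Attach a path of $L\le K/2$ nodes to a clique of $K-L$ nodes. Then (2) holds exactly when $L=o(T+KN^{-1/4})$. For example, let $E_m\equiv1$ and $K=T^3$. A path of length $T^{3/2}$ does no harm, although almost none of its nodes can reach the clique in time. A path of length $T^2$ makes the oracle limit impossible, although it holds only a $1/T$ fraction of the data.

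## 5 Concluding remarks

The polynomial restriction (1) comes from the averaged recursion. The restriction imposed by privacy and locality is (2), and scalar gossip reaches it on bounded-degree expanders.

The gains have costs. Algorithm 1 needs the horizon, the interval $\Theta$ and the mixing bound $\ell$ in advance, whereas the earlier recursion does not. The protocol that attains (2) on arbitrary graphs uses the topology and sends long messages. We do not know the exact condition for short messages on general graphs, and we do not prove a matching upper bound for Theorem 3. All results are asymptotic. The tuning was chosen to keep the proofs short, and we report no experiments.

## A Technical proofs

Throughout, $T$ is large. The scores of one record at two thresholds differ only if the record lies between them. Hence
$$\mathbb E\{\zeta_{k,t}(q)-\zeta_{k,t}(q')\}^2\le C|q-q'|,\qquad q,q'\in\Theta.\tag{3}$$
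For a deterministic set $I$ of $n_1$ times, independence gives
$$\mathbb E\Big\{\frac1{n_1}\sum_{t\in I}\sum_kp_k\zeta_{k,t}(Q^\star)-\Xi_T\Big\}^2\le\frac CK\Big(\frac1{n_1}-\frac1n\Big).\tag{4}$$

### A.1 Technical lemmas

**Lemma 1 (Stable root finding).** *Let Assumption 1 hold.*

*(i) For any $M\ge1$ and reals $y_1,\dots,y_M$, put $z_i=-1+2i/M$ and $e=\max_i|y_i-G(z_i)|$. Then $x=-1+(2/M)\#\{i:y_i>0\}$ satisfies $|x-Q^\star|\le2/M+e/f_-$.*

*(ii) Let $Q^\star\in[z-h,z+h]\subseteq\Theta$. For reals $a,b$, put $e=|a-G(z-h)|+|b+G(z+h)|$. Then*
$$\Big|z-h+\frac{2h\,a^+}{a^++b^++h^2}-Q^\star\Big|+|a+b-2hf^\star|\le C(h^2+e).$$

*Proof.* (i) We have $y_i>0$ when $z_i<Q^\star-e/f_-$, and $y_i<0$ when $z_i>Q^\star+e/f_-$. Counting grid points gives the bound.

(ii) Put $u=Q^\star-z+h\in[0,2h]$ and $e'=h^2+e$. Taylor's formula gives $a=f^\star u+O(e')$ and $b=f^\star(2h-u)+O(e')$, which bounds the second term. The leading terms are nonnegative, so the same expansions hold for $a^+$ and $b^+$. Hence $D=a^++b^++h^2$ equals $2hf^\star+O(e')$. With $w=a^+/D\in[0,1]$,
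$$f^\star(2hw-u)=w(2hf^\star-D)+(a^+-f^\star u)=O(e').\qquad\square$$

**Lemma 2 (Pilot accuracy).** *Under the conditions of Theorem 1, let $q_0$ and $f_1$ be the network means of $\tilde q$ and $\tilde f$. On an event determined by Steps 1–3, whose probability tends to one,*
$$|q_0-Q^\star|\le CN^{-2/5},\qquad|f_1-f^\star|\le CN^{-1/5},\qquad\max_k\big(|\tilde q_k-q_0|+|\tilde f_k-f_1|\big)\le C/N.$$

*Proof.* Doubly stochastic matrices satisfy $P_1\cdots P_j-J=(P_1-J)\cdots(P_j-J)$. Thus $y'=\mathrm{Mix}(y,\epsilon)$ has mean $\bar y$, and
$$\|y'-\bar y\|_K\le\epsilon\|y\|_\infty,\qquad\|y'-\bar y\|_\infty\le\sqrt K\,\epsilon\|y\|_\infty.\tag{5}$$

The output of $\mathrm{Ask}(z)$ is bounded by $b_2/r_-$. Given the past, its network mean has expectation $\tau-\sum_kp_kF_k(z_k)$ and variance at most $C/(Kn_0)\le CN^{-9/10}$. There are $M+2j_*=O(\sqrt{\log N})$ calls. By Chebyshev's inequality, with probability tending to one all these means are within $N^{-2/5}$ of their conditional expectations. We work on this event. Then every call satisfies, for each $z_0\in\Theta$,
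$$\|\mathrm{Mix}(\mathrm{Ask}(z),\epsilon)-G(z_0)\|_K\le C\big(\epsilon+\|z-z_0\|_K+N^{-2/5}\big).\tag{6}$$

In Step 1, apply Lemma 1(i) at each node and bound the maximum over $i$ by the sum. Averaging over nodes and using (6) gives $|\bar x-Q^\star|\le C/M\le h_1$.

Now suppose that $|\bar x-Q^\star|\le h$ at the start of the stage with $h=h_j$. Let $z_0$ be the projection of $\bar x$ onto $[-1+h,1-h]$. Then $Q^\star\in[z_0-h,z_0+h]$, and $\|z-z_0\|_K\le h^2$ by (5). Since $h^2\ge N^{-2/5}$, (6) gives
$$\|a-G(z_0-h)\|_K+\|b+G(z_0+h)\|_K\le Ch^2.$$
Apply Lemma 1(ii) with center $z_0$ at each node, add the error $|z_k-z_0|$, and average. The updated vector $x\in\Theta^K$ satisfies
$$|\bar x-Q^\star|+|\bar a+\bar b-2hf^\star|\le Ch^2,$$
where $C$ does not depend on $j$. Since $h_1\to0$, we have $Ch^2\le h^{3/2}\le h_{j+1}$, which closes the induction.

At $h=N^{-1/5}$ this gives the first two bounds. The third follows from (5), because the inputs of Step 3 are bounded by $CN^{1/5}$. $\square$

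**Lemma 3 (From concentration to one ball).** *If $\omega(s)<K^{-1/5}/4$, then some ball of radius $7s$ contains all but at most $\omega(s)K$ nodes.*

*Proof.* Write $B(o,r)$ for the closed ball. Suppose first that every ball of radius $5s$ has at most $K/4$ nodes. Start with $A=[K]$ and $S=\emptyset$, and repeat the following step while $|A|>3K/4$.

Choose $o\in A$ and put $m_i=|B(o,is)\cap A|$. Since $m_0=1$ and $m_5\le K$, some $i\le4$ has $m_{i+1}\le K^{1/5}m_i$. Add $B(o,is)\cap A$ to $S$, and delete $B(o,(i+1)s)$ from $A$.

At termination, $K/2\le|A|\le3K/4$ and $d(A,S)>s$. At least a fraction $K^{-1/5}$ of the deleted nodes belongs to $S$, so $|S|\ge K^{4/5}/4$. This contradicts the hypothesis.

Hence $|B(o,5s)|>K/4>\omega(s)K$ for some $o$. The complement of $B(o,6s)$ is at distance more than $s$ from this ball, so it has fewer than $K/2$ nodes. Now apply the definition of $\omega(s)$ with $A=B(o,6s)$ and $S=[K]\setminus B(o,7s)$. $\square$

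The lower bounds use the following construction. Fix a constant $0<f_0\le\min(\tau,1-\tau)/2$. Let $P^\circ$ be uniform on $[-\tau/f_0,(1-\tau)/f_0]$, an interval that contains $[-2,2]$. For a nonempty set $S$ of nodes and $q\in[0,p_S]$, the configuration $\mathbf P^q$ assigns $P^\circ$ to the nodes outside $S$. It assigns $P^\circ$ shifted by $q/p_S$ to the nodes in $S$. All densities equal $f_0$ on $\Theta$, and the target is $Q^\star=q$.

Let $R$ be an $\varepsilon$-LDP channel, and put $\Lambda=e^\varepsilon$ and $\nu=RP^\circ$. For a finite signed measure $\psi$, define
$$\psi^R=\frac{d(R\psi)}{d\nu},\qquad\mathcal I_R(\psi)=\int(\psi^R)^2d\nu.$$
Privacy gives $\mu^R\le\Lambda(\mu')^R$ almost everywhere for any probability measures $\mu,\mu'$. In particular $|\psi^R|\le\Lambda\|\psi\|_1$. Absolutely continuous measures are identified with their densities.

**Lemma 4 (Locality and divergence).** *Consider any protocol under Assumption 5.*

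*(i) If $d(k,S)\ge m$, the law under $\mathbf P^q$ of each channel used by node $k$ in blocks $1,\dots,m$ does not depend on $q$.*

*(ii) Let $\psi$ have total mass zero. Change $\mathbf P^q$ by giving each node $k\notin S$ the probability law $P^\circ-a_k\psi$, where $\max_k|a_k|\|\psi\|_1\to0$. Let $\mathbb P$ and $\mathbb P'$ be the laws of all seeds and outputs before and after the change. Then*
$$\mathrm{KL}(\mathbb P\|\mathbb P')=\frac{1+o(1)}2\sum_{k\notin S}\sum_{t\le n}a_k^2\,\mathbb E_{\mathbf P^q}\,\mathcal I_{R_{k,t}}(\psi).$$

*Proof.* (i) Realize each output as a function of its channel, its record and an independent uniform variable. By induction on $m$, the information of node $k$ during block $m$ is a function of the seeds and of the records and uniform variables of nodes within distance $m-1$. None of these nodes lies in $S$.

(ii) Order the outputs by time and then by node. Given the seeds and the earlier outputs, the next channel $R$ is fixed. By the chain rule, nodes in $S$ contribute zero. A record at $k\notin S$ contributes the expectation of $-\int\log(1-a_k\psi^R)\,d\nu$. Expand the logarithm, using $\int\psi^Rd\nu=0$ and the uniform bound $|a_k\psi^R|=o(1)$. $\square$

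The next lemma shows that one channel cannot be fully informative for two nearby targets. Let $\mu_-$ and $\mu_+$ be $P^\circ$ conditioned on the negative and positive half-lines. For a probability measure $\phi$ and $\lambda>0$, put
$$\psi_0=\mu_--\mu_++\lambda(\mu_+-\phi),\qquad\psi_1=\mu_--\mu_++\lambda(\phi-\mu_-).\tag{7}$$
Also put $\varsigma_k^2=\{r_k^{-2}-(2\tau-1)^2\}/4$.

**Lemma 5 (Two-target information inequality).** *Let $R$ be $\varepsilon_k$-LDP, let $\Lambda=e^{\varepsilon_k}$, and suppose that $2\lambda\Lambda^2\le1$. Then*
$$\max_{b\in\{0,1\}}\mathcal I_R(\psi_b)\le\varsigma_k^{-2}+\lambda^2\Lambda^2,\tag{8}$$
$$\mathcal I_R(\psi_0)+\mathcal I_R(\psi_1)\le2(1-\lambda)\varsigma_k^{-2}+2\lambda^2\Lambda^2.\tag{9}$$

*Proof.* Write $u_\pm=\mu_\pm^R$, $u=\phi^R$, $\Delta=u_--u_+$ and $\mathcal I=\int\Delta^2d\nu$. The functions $u_-,u_+,u$ take values in $[0,\Lambda]$. Put
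$$H=(\Lambda u_+-u_-)(\Lambda u_--u_+).$$
Both factors are nonnegative by privacy. Since $\tau u_-+(1-\tau)u_+=1$, they equal $\Lambda-1-A_1\Delta$ and $\Lambda-1+A_2\Delta$, where $A_1=\Lambda\tau+1-\tau$ and $A_2=\Lambda(1-\tau)+\tau$. From $r_k=(\Lambda-1)/(\Lambda+1)$ we get $A_1A_2=(\Lambda-1)^2\varsigma_k^2$. As $\int\Delta\,d\nu=0$,
$$0\le\int H\,d\nu=A_1A_2(\varsigma_k^{-2}-\mathcal I)\le\Lambda^2(\varsigma_k^{-2}-\mathcal I).\tag{10}$$
In particular $\mathcal I\le\varsigma_k^{-2}$.

We claim that $\Delta(u_+-u)\le H$. If $\Delta\ge0$, this follows from
$$\Delta\le\Lambda u_--u_+,\qquad u_+-u\le u_+-u_-/\Lambda\le\Lambda u_+-u_-.$$
If $\Delta<0$, it follows from $-\Delta\le\Lambda u_+-u_-$ and $u-u_+\le\Lambda u_--u_+$. Exchanging $u_-$ and $u_+$ gives $\Delta(u-u_-)\le H$.

Now $\psi_0^R=\Delta+\lambda(u_+-u)$ and $\psi_1^R=\Delta+\lambda(u-u_-)$. Squaring and using (10),
$$\mathcal I_R(\psi_b)\le\mathcal I+2\lambda\Lambda^2(\varsigma_k^{-2}-\mathcal I)+\lambda^2\Lambda^2,$$
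which proves (8). When the two squares are added, their cross terms sum to $-2\lambda\Delta^2$. This proves (9). $\square$

### A.2 Proof of Theorem 1 and Corollary 1

*Step 1: time and records.* The numbers $\log(1/h_j)$ grow geometrically until they reach $(\log N)/5$, so their sum is $O(\log N)$. Also $M\log M=O(\log N)$. All calls to Mix therefore take $O(\ell\log N)$ rounds together.

Each block has at most $Cn/T$ records per node. Each of the $O(\sqrt{\log N})$ calls to Ask thus consumes at most $n_0+Cn/T$ records per node. Hence the algorithm fits within the horizon, and
$$1-n_1/n=O\big(\ell\log N/T+N^{-1/10}\sqrt{\log N}\big)=o(1).\tag{11}$$

*Step 2: conditional mean.* Condition on Steps 1–3 and work on the event of Lemma 2. The variables $\bar Z_t=K^{-1}\sum_kZ_{k,t}$, $t\in I$, are then i.i.d. Their mean $\mu$ satisfies
$$\mu-Q^\star=q_0-Q^\star+\frac{G(q_0)}{f_1}+O(N^{-1})=(q_0-Q^\star)\Big(1-\frac{f^\star}{f_1}\Big)+O(N^{-4/5})=O(N^{-3/5}).$$

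*Step 3: fluctuation.* We have
$$\widehat Q_T^{\rm st}-\mu=\frac1{n_1}\sum_{t\in I}\sum_kp_k\frac{\zeta_{k,t}(\tilde q_k)}{\tilde f_k}.$$
The differences $\zeta_{k,t}(\tilde q_k)/\tilde f_k-\zeta_{k,t}(Q^\star)/f^\star$ are conditionally independent and centered. By (3) and Lemma 2, their variances are $O(N^{-2/5})$. Replacing the first term by the second therefore costs $\mathcal O_p(N^{-7/10})$. Equations (4) and (11) now give the expansion. The $Z_k$ are uniformly bounded on our event, so (5) gives $\max_k|\widehat Q_k-\widehat Q_T^{\rm st}|\le CN^{-3/2}$. This proves Theorem 1.

*Step 4: inference.* The oracle score is a sum of independent centered terms bounded by $C/N$, and $v_T\asymp N^{-1/2}$. Lindeberg's theorem gives (i).

Since the scores are bounded, the conditional expectation of $|\Sigma_k-(Kp_k)^2\sigma_k^2(\tilde q_k)/\tilde f_k^2|$ is at most $Cn_1^{-1/2}\to0$. Averaging over $k$ and using Lemma 2 gives $\bar\Sigma=Nv_T^2+o_p(1)$. By (5), $\max_k|\widehat\Sigma_k-\bar\Sigma|=o_p(1)$. Together with Theorem 1, this proves (ii).

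Conditionally, $\bar Z_t$ has variance $nv_T^2\{1+o(1)\}\asymp K^{-1}$ and fourth central moment $O(K^{-2})$. Donsker's theorem holds for row-wise i.i.d. centered arrays with unit variances and bounded fourth moments (Prokhorov, 1956). It applies along every sequence of pilots satisfying the bounds of Lemma 2. Since $\mu-Q^\star=o(v_T)$, it follows that $Q_T$ converges weakly to $B$. The continuous mapping theorem completes (iii). $\square$

### A.3 Proof of Theorem 2

Lindeberg's theorem gives (a)$\Rightarrow$(b), as above.

**Proof of (c)$\Rightarrow$(a).** Put
$$\delta=1-|\mathcal C|/K,\qquad D=\max_{j,k\in\mathcal C}d(j,k),\qquad h=N^{-1/7},\qquad\eta=N^{1/4}(\delta+h^2).$$
Then $N^{-1/28}\le\eta\to0$. For a set $B$ of nodes, let $G_B=\sum_{k\in B}p_k(\tau_k-F_k)$.

*Step 1: random thresholds.* Every node queries its first $n_0$ records at independent thresholds $\xi_{k,t}$, uniform on $\Theta$. Let $w_q(x)=h^{-1}(4-6|x-q|/h)$ on $[q,q+h]$ if $q\le0$, and on $[q-h,q]$ if $q>0$. Let $w_q$ vanish elsewhere. Then $\int w_q=1$ and $\int(x-q)w_q(x)\,dx=0$. Define
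$$\widehat G_B(q)=\frac2{n_0}\sum_{t\le n_0}\sum_{k\in B}p_k\,w_q(\xi_{k,t})\,g_{k,t}(\xi_{k,t}).$$
Its mean is $\int w_qG_B$. With $N_0=Kn_0\ge N^{9/10}$, Taylor's formula and $\int w_q^2\le C/h$ give
$$|\mathbb E\widehat G_B(q)-G_B(q)|\le Cp_Bh^2,\qquad\operatorname{Var}\widehat G_B(q)\le\frac{Cp_B}{hN_0}.\tag{12}$$

*Step 2: pilot.* The sum $\widehat G_{\mathcal C}(q)$ has at most $N_0$ independent terms, each bounded by $C/(hN_0)$. By Hoeffding's inequality, it deviates from its mean by more than $h^2$ with probability at most $2\exp(-ch^6N_0)\le2\exp(-cN^{3/70})$. Also $|G_{\mathcal C}-G|\le b_2\delta$.

Let $\tilde q$ be the output of Lemma 1(i) with $M=\lceil h^{-2}\rceil$ and $y_i=\widehat G_{\mathcal C}(z_i)$. A union bound gives
$$\tilde q-Q^\star=\mathcal O_p(\delta+h^2)=\mathcal O_p(\eta N^{-1/4}).\tag{13}$$
All nodes relay the thresholds and bits from Step 1 for $D$ rounds. After that, every node of $\mathcal C$ can compute $\tilde q$.

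The pilot is independent of the Step 1 data outside $\mathcal C$. Therefore (12) and $\delta=o(N^{-1/4})$ give
$$\widehat G_{\mathcal C^c}(\tilde q)-G_{\mathcal C^c}(\tilde q)=\mathcal O_p\big(\delta N^{-2/7}+(\delta N^{-53/70})^{1/2}\big)=o_p(N^{-1/2}).\tag{14}$$

*Step 3: correction.* Choose $q'\in\Theta$ with $|q'-\tilde q|=N^{-1/4}$. Each node of $\mathcal C$ queries $\lceil\eta n\rceil$ fresh records at $q'$ and all its remaining records at $\tilde q$. Because $D=o(T)$, there are $n-o(n)$ of the latter. Let $\Gamma'$ and $\Gamma$ be the $p_k$-weighted sums over $\mathcal C$ of the respective mean scores. By (3), (4), (13) and $\delta\to0$,
$$\Gamma=G_{\mathcal C}(\tilde q)+\Xi_T+o_p(N^{-1/2}),\qquad\Gamma'=G_{\mathcal C}(q')+\mathcal O_p\big((\eta N)^{-1/2}\big).$$
Since $|G_{\mathcal C}'(x)+f^\star|\le C(\delta+|x-Q^\star|)$ on $\Theta$,
$$\hat f:=\frac{\Gamma-\Gamma'}{q'-\tilde q}=f^\star+\mathcal O_p(\eta^{-1/2}N^{-1/4})=f^\star+o_p(1).$$
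Set $\widehat Q=\tilde q+\{\Gamma+\widehat G_{\mathcal C^c}(\tilde q)\}/\hat f$. By (13), $G(\tilde q)=-f^\star(\tilde q-Q^\star)+o_p(N^{-1/2})$. Together with (14), this yields
$$\widehat Q-Q^\star=\Xi_T/\hat f+(\tilde q-Q^\star)(1-f^\star/\hat f)+o_p(N^{-1/2}).$$
The middle term is $\mathcal O_p(\eta^{1/2}N^{-1/2})$, and (a) follows.

**Proof of (b)$\Rightarrow$(c).** It suffices to show that, for every constant $\epsilon\in(0,1/4)$,
$$\omega(\epsilon T)\le\epsilon N^{-1/4}\quad\text{for all large }T.\tag{15}$$
Indeed, $\epsilon N^{-1/4}<K^{-1/5}/4$. Lemma 3 then gives a set with pairwise distances at most $14\epsilon T$ that misses at most $\epsilon KN^{-1/4}$ nodes. Letting $\epsilon$ decrease slowly with $T$ gives (2).

Suppose that (15) fails along a subsequence, and restrict attention to it. Then there are sets $A$ and $S$ with
$$|A|\ge K/2,\qquad|S|=\lceil\epsilon KN^{-1/4}\rceil,\qquad d(A,S)>\epsilon T.$$
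Connectedness forces $K>\epsilon T$, so $p_S\to0$. Put $h=b_1\epsilon N^{-1/4}\le p_S$. We compare the configurations $\mathbf P^{bh}$, $b\in\{0,1\}$, whose targets are $0$ and $h$.

*Step 1: perturbations.* Let $\phi$ be the symmetric triangular density on $[0,h]$. Define $\psi_0,\psi_1$ by (7), with a small constant $\lambda$ to be chosen. To remove the jump at zero, multiply the densities of $\mu_\pm$ by $\min(1,|x|/h)$ and renormalize them. Let $\tilde\psi_b$ be the resulting version of $\psi_b$.

Each $\tilde\psi_b$ has total mass zero and is supported in the support of $P^\circ$. It is bounded by $C/h$ and is $(C/h^2)$-Lipschitz on $\Theta$. Its distribution function $\widetilde\Psi_b(x)=\int_{-\infty}^x\tilde\psi_b$ and its distance from $\psi_b$ satisfy
$$\widetilde\Psi_b(bh)=1+O(h),\qquad\|\tilde\psi_b-\psi_b\|_1=O(h).\tag{16}$$
The first relation holds because $\phi$ lies to the right of $0$ and to the left of $h$.

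Fix a constant $\theta>0$ and set
$$v^2=\frac{\sum_{k\notin S}p_k^2\varsigma_k^2}{nf_0^2},\qquad a_k=\frac{\theta p_k\varsigma_k^2}{nf_0v}\asymp\frac\theta{\sqrt N}.$$
Then
$$\sum_{k\notin S}p_ka_k=\theta f_0v,\qquad n\sum_{k\notin S}a_k^2\varsigma_k^{-2}=\theta^2.\tag{17}$$
Perturb $\mathbf P^{bh}$ by giving each $k\notin S$ the law $P^\circ-a_k\tilde\psi_b$. Densities change by $O(N^{-1/4})$, so these are probability laws. Their Lipschitz constants on $\Theta$ are $O(\theta N^{-1/2}h^{-2})=O(\theta/\epsilon^2)$.

The new target $Q_b'$ solves $Q_b'-bh=\theta v\,\widetilde\Psi_b(Q_b')$. Since $\widetilde\Psi_b$ is bounded, $Q_b'-bh=O(N^{-1/2})=o(h)$. Since it is $(C/h)$-Lipschitz, (16) gives
$$Q_b'=bh+\theta v\{1+o(1)\}.$$
All four arrays are thus regular, once completed by $P^\circ$ off the subsequence. In each of them, the mixture density at the target tends to $f_0$, and $F_k$ at the target tends to $\tau$ uniformly over $k\notin S$. As $p_S\to0$, each has oracle variance $v^2\{1+o(1)\}$.

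*Step 2: information required.* By (b), $(\widehat Q-bh)/v$ converges to $N(0,1)$ under $\mathbf P^{bh}$, and to $N(\theta,1)$ under its perturbation. Let $\mathrm{KL}_b$ be the divergence in Lemma 4(ii) for this pair. Divergence does not increase under measurable maps, and it is jointly lower semicontinuous under weak convergence (Posner, 1975). Hence $\liminf\mathrm{KL}_b\ge\theta^2/2$ for each $b$, and
$$\liminf(\mathrm{KL}_0+\mathrm{KL}_1)\ge\theta^2.\tag{18}$$

*Step 3: information available.* By (16), $|\mathcal I_R(\tilde\psi_b)-\mathcal I_R(\psi_b)|\le Ch$ for every admissible channel. Lemma 4(ii) therefore gives
$$\mathrm{KL}_0+\mathrm{KL}_1=\frac12\sum_{k\notin S}\sum_{t\le n}a_k^2\big\{\mathbb E_{\mathbf P^0}\mathcal I_{R_{k,t}}(\psi_0)+\mathbb E_{\mathbf P^h}\mathcal I_{R_{k,t}}(\psi_1)\big\}+o(1).$$
Consider the records of nodes in $A$ in the first $\lfloor\epsilon T\rfloor$ blocks. By Assumption 4 there are at least $cN$ of them. By Lemma 4(i), their channels have the same law under $\mathbf P^0$ and $\mathbf P^h$, so (9) bounds the expression in braces. For all other records, apply (8) to each term. With (17),
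$$\mathrm{KL}_0+\mathrm{KL}_1\le\theta^2(1-c\lambda+C\lambda^2)+o(1),$$
where $c,C>0$ do not depend on $\lambda$. For small $\lambda$ this contradicts (18). $\square$

### A.4 Proof of Theorem 3 and Corollary 2

Choose $A$ and $S$ with $|A|\ge K/2$, $|S|=\omega(T)K$ and $d(A,S)>T$. Put $w=p_S/2$ and
$$L=\lfloor\log_2(wN^{1/4})\rfloor\asymp\log\{\omega(T)N^{1/4}\}.$$

*Step 1: a multiscale perturbation.* Let $\phi$ be the odd function with $\phi(x)=(2-4|x+1/2|)^+$ for $x\le0$. Define
$$\psi(x)=\sum_{j=0}^{L-1}s_j^{-1}\phi(x/s_j),\qquad s_j=2^{-j}w\ge N^{-1/4}.$$
This function is supported in $[-w,w]$, is bounded by $CN^{1/4}$, and is $CN^{1/2}$-Lipschitz. It satisfies $\int\psi=0$, $\int_{-\infty}^0\psi=L$ and $\|\psi\|_1=2L$.

The Fourier transform of $\phi$ obeys $|\hat\phi(u)|\le C\min(|u|,|u|^{-1})$. Summing two geometric series gives $|\hat\psi(u)|\le\sum_j|\hat\phi(s_ju)|\le C$, uniformly in $L$.

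*Step 2: averaging over the target.* For $q\in[0,w]$, let $\psi_{(q)}=\psi(\cdot-q)$. Given a channel $R$, let $\varrho(y\mid x)\le\Lambda$ be a jointly measurable density of $R(\cdot\mid x)$ with respect to $\nu$. Then
$$\psi_{(q)}^R(y)=\int_{-w}^{2w}\psi(x-q)\varrho(y\mid x)\,dx.$$
By Plancherel's theorem, $\int_0^w\psi_{(q)}^R(y)^2dq\le3w\Lambda^2\|\hat\psi\|_\infty^2$. Integrating over $y$ gives
$$\frac1w\int_0^w\mathcal I_R(\psi_{(q)})\,dq\le C.$$
By Lemma 4(i), the laws of all channels used in $A$ do not depend on $q$. By Fubini's theorem, some $q\in[0,w]$ therefore satisfies
$$\sum_{k\in A}\sum_{t\le n}\mathbb E_{\mathbf P^q}\,\mathcal I_{R_{k,t}}(\psi_{(q)})\le CN.$$

*Step 3: testing.* Perturb $\mathbf P^q$ by giving the nodes in $A$ the law $P^\circ-\theta N^{-1/2}\psi_{(q)}$. Densities change by $o(1)$ and have Lipschitz constants $O(\theta)$ on $\Theta$. The target moves by $O(LN^{-1/2})=o(1)$, so the perturbed array is regular. By Lemma 4(ii), the divergence is at most $C\theta^2$, which is at most $1/2$ for a small constant $\theta$. By Pinsker's inequality, the total variation distance is at most $1/2$.

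The perturbed mixture distribution function equals $\tau-p_A\theta LN^{-1/2}$ at $q$, and its density on $\Theta$ is at most $2f_0$. Since $p_A\ge b_1/2$, the two targets differ by at least $b_1\theta L/(4f_0\sqrt N)$. An estimator cannot be strictly within half this distance of both. Its two error probabilities therefore sum to at least $1/2$. For each $T$, select the configuration with the larger one. This proves Theorem 3.

For Corollary 2, note that a ball of radius $s$ has at most $d_0^{s+1}$ nodes. Condition (2) thus implies $K/2\le d_0^{o(T)+1}$, that is, $\log K=o(T)$. The converse is Corollary 1, which proves (i).

If $K\ge d_0^{5(T+1)}$, every set of $\lfloor K^{4/5}/2\rfloor$ nodes has a $T$-neighborhood of size at most $K/2$. Hence $\omega(T)\ge K^{-1/5}/4$, and so $\omega(T)N^{1/4}\ge N^{1/20}/4$. Theorem 3 gives (ii). $\square$

## B Relation to existing inferential frameworks

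| Work | Setting | Conditions for normal inference | Necessary network condition |
|---|---|---|---|
| Gu & Chen (2024); Bonnerjee et al. (2025) | Smooth non-private losses, gossip | $K=o(T^{2\alpha-1})$ for the average; more nodes after a one-step correction | None for private protocols |
| Cai et al. (2026) | LDP mixture quantile | Exact aggregation by a server | Not applicable |
| Liu & Hu (2026) | Many LDP quantiles of one population | Server and three cohorts | Not applicable |
| Anonymous (2027) | LDP mixture quantile, scalar gossip | Uniform gap and (1) | None |
| Theorem 1 | Same, also directed and time-varying | $\ell\log N=o(T)$ | Sharp on bounded-degree expanders |
| Theorem 2 | Any connected graph, any one-pass protocol | Condition (2) | Condition (2) |
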